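\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[A Lower Bound for Certified Mean Polynomials]{A Lower Bound for the
Hierarchy of Certified Mean Polynomials on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the strength of the hierarchy of Ghasemi and Kuhlmann, whose
certificates are sums of products of power mean inequalities with polynomial
arguments. We require each mean form to be \emph{certified} (its larger order
is even or its arguments are sums of squares), and we count degrees before
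cancellation. The hierarchy degenerates if either convention is dropped. For
odd $n$, the polynomial $(X_1+\dots+X_n)^2$ has minimum $1$ on $\{\pm1\}^n$.
We prove that the hierarchy returns $0$, at every product depth, up to order
$c\,n^{1/10}(\log n)^{-1/5}$. This remains true, with a smaller $c$, if any
fixed finite list of globally valid polynomial inequalities is added. The main
tool is a first moment principle for the Grigoriev--Laurent functional. It
shows that this functional is nonnegative on every polynomial of degree $D$
with a sum-of-squares denominator of degree $R$, once $n\ge C(R+D)^2D^4$. We
also obtain an explicit nonnegative quartic that is not a sum of polynomials
each having its own denominator of degree at most $c\sqrt n$.
\end{abstract}

\maketitle

\section{introduction}\label{sec:intro}

Let $a,b,c$ be real polynomials. The polynomial
$a^4b^2+a^2b^4+c^6-3a^2b^2c^2$ is nonnegative by the AM--GM inequality, but it
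need not be a sum of squares (SOS). Ghasemi and Kuhlmann~\cite{GK} build a
hierarchy of relaxations from all inequalities of this kind. Its certificates
are sums of products of differences of weighted power means, evaluated at
polynomials. They include SOS and sums of nonnegative circuit polynomials
(SONC). In \cite[Section~7]{GK} the authors show convergence and ask for degree
bounds and for the effect of the product depth.

We give a lower bound on the degree that holds at every depth. The test problem
is to minimise $\ell_n^2$ on $\{\pm1\}^n$, where $\ell_n=X_1+\dots+X_n$ and $n$
is odd. This is the maximum cut problem for the complete graph $K_n$. The
closest earlier results are these.

\begin{itemize}
\item Grigoriev~\cite{Gri} and Laurent~\cite{Lau} proved that the SOS hierarchy
needs order $(n+1)/2$ for this problem. That order suffices~\cite{FSP}.
\item Blekherman, Gouveia and Pfeiffer~\cite{BGP} proved that linear degree is
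still needed when the whole certificate may have one SOS denominator.
\item Kurpisz and de~Wolff~\cite{KdW} showed that on the hypercube the
Schm\"udgen-type SONC hierarchy is polynomially equivalent to that of Sherali
and Adams. There the arguments of the means are monomials.
\item Stengle~\cite{Ste} gave a univariate lower bound, caused by a degenerate
constraint. It holds for all nonnegative multipliers, so it does not
distinguish mean polynomials from nonnegative ones. On the hypercube,
arbitrary nonnegative multipliers solve our problem at order~$2$.
\end{itemize}

The hypercube results do not cover means of general polynomials. Each summand
of a certificate can be turned into an SOS by a denominator. However, a
certificate of order $r$ may have $n^{\Theta(r)}$ summands, and the product of
their denominators is far outside the range of~\cite{BGP}. We therefore need a
single linear functional that is nonnegative on all possible summands.

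We work with the certified mean forms and the formal degree of
Definition~\ref{dfn:mean}. Both are restrictions on the literal definitions
in~\cite{GK}, and Proposition~\ref{prop:collapse} shows that the lower bound
fails without them. We prove the following for odd $n$.

\begin{enumerate}
\item If $n\ge Cr^{10}\log^2(2r)$, the mean relaxation of order $r$ gives the
bound $0$ for $\ell_n^2$, as does the first SOS relaxation. The weights, the
number of arguments and the product depth are unrestricted. For forms with at
most $k$ arguments, $n\ge Ck^4r^6\log^2(2r)$ suffices
(Theorem~\ref{thm:main}).

\item The first of these bounds survives, with another constant, the addition
of any fixed finite list of nonnegative polynomials with polynomial arguments
(Theorem~\ref{thm:list}). A polynomial lower bound also survives a fixed number
of nestings of means inside means (Theorem~\ref{thm:nested}).

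\item The Grigoriev--Laurent functional is nonnegative on every polynomial of
degree at most $D$ with an SOS denominator of degree at most $R$, provided
$\sqrt n\ge400(R+2D+1)D^2$ (Theorem~\ref{thm:functional}).

\item There is an explicit nonnegative quartic such that, however it is written
as a sum of nonnegative polynomials, some summand needs a denominator of degree
$\Omega(\sqrt n)$ (Corollary~\ref{crl:quartic}).
\end{enumerate}

These bounds are polynomial in $n$ rather than linear, and we do not claim that
the exponents are sharp. We know of no earlier bound on the hypercube that
grows with $n$ for these classes of certificates.

The main step imitates the fact that a random variable with negative mean takes
a negative value. If a polynomial of low degree has negative pseudo-expectation,
we find a smaller copy of the problem on which it is provably negative
(Theorem~\ref{thm:first}). Kothari, O'Donnell and Schramm~\cite{KOS} studied the
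passage from expectations to hard constraints for the objective and the Hamming
weight in random constraint satisfaction problems. Here it is needed for every
polynomial of low degree. The use of restrictions to make a polynomial almost
constant is familiar from work on threshold functions, for example~\cite{KeM}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:den}
constructs denominators of polynomial degree for mean forms.
Section~\ref{sec:first}, which is independent of it, proves the first moment
principle. Section~\ref{sec:optim} combines the two.

\section{preliminaries on mean polynomials}\label{sec:prelim}

Let $\Sigma$ be the cone of sums of squares in
$\reals[X]=\reals[X_1,\dots,X_n]$. A \emph{denominator} of $F\in\reals[X]$ is a
nonzero $\sigma\in\Sigma$ with $\sigma F\in\Sigma$. Let $I_n$ be the ideal
generated by the $X_i^2-1$. Unspecified constants are absolute unless we say
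otherwise, and the zero polynomial has degree~$0$.

\begin{dfn}\label{dfn:mean}
Let $Y_1,\dots,Y_k\in\reals[X]$, let $w_1,\dots,w_k>0$ have sum $1$, and let
$q>p\ge0$ be integers. If $p\ge1$, put $c=\operatorname{lcm}(q,p)$ and
\[
M_{q,p}(Y,w)=\Bigl(\sum_j w_jY_j^q\Bigr)^{c/q}
-\Bigl(\sum_j w_jY_j^p\Bigr)^{c/p}.
\]
If $p=0$, put $c=q$ and let $M_{q,0}(Y,w)$ denote any polynomial
$\sum_jw_jY_j^q-G$, where $G\in\reals[X]$ satisfies $|G|=\prod_j|Y_j|^{qw_j}$
on $\reals^n$. Such a \emph{mean form} is \emph{certified} if $q$ is even or
all $Y_j$ lie in $\Sigma$. Its \emph{formal degree} is $c\max_j\deg Y_j$.
\end{dfn}

Certified forms are nonnegative by the power mean inequality. Let $T_r$ be the
convex cone generated by all products of certified mean forms whose formal
degrees add up to at most $2r$. It contains the SOS polynomials of degree at
most $2r$, since $h^2=4M_{2,1}((h,0),(\frac12,\frac12))$. It also contains the
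SONC polynomials of degree at most $2r$ and their images under affine
substitutions. The mean relaxation of order $r$ for
$f^*=\min_{\{\pm1\}^n}f$ is
\[
f_r^{\mathrm{mean}}=\sup\{\lambda\in\reals\mid f-\lambda\in T_r+I_n\}.
\]
Thus the constraints $\pm(1-X_i^2)\ge0$ may have arbitrary multipliers, which
only strengthens a lower bound.

In \cite{GK}, every mean form that happens to be nonnegative is admitted, and
the truncation is by actual degree. Either choice makes the cone of multipliers
as large as the nonnegative cone, up to closure.

\begin{prop}\label{prop:collapse}
Let $g\in\reals[X]$.
\begin{enumerate}
\item $3g=M_{3,1}((g+1,g-1),(\frac12,\frac12))$.
\item If the homogenisation of $g$ is positive definite, then $g/2$ is a
certified mean form, possibly of large formal degree.
\end{enumerate}
Hence, if the definition of $T_r$ admits all nonnegative mean forms, or uses
actual degree in place of formal degree, then $f_2^{\mathrm{mean}}=f^*$ for
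every quadratic $f$.
\end{prop}

\begin{proof}
Part (1) follows by expansion. For (2) we use Reznick's theorem~\cite{Rez95}: a
positive definite form becomes SOS on multiplication by any large power of the
sum of the squares of its variables. Applied to $g(X)$ and $g(\sqrt2X)$, it
gives an $e\ge1$ such that $(1+|X|^2)^eg$ and $(2+|X|^2)^eg$ lie in $\Sigma$.
The two multipliers are comaximal, so they have multiples $a$ and $b$ with
$a-b=1$. Then $a^2g,b^2g\in\Sigma$, and $g/2=\frac12(a^2g+b^2g)-abg$ is a
certified form $M_{1,0}$.

For the last assertion, take $\varepsilon>0$ and
$g=f-f^*+\varepsilon+K\sum_i(X_i^2-1)^2$. For large $K$ this quartic has a
positive definite homogenisation, so (2) settles the case of actual degree. If
all nonnegative mean forms are admitted, then (1) shows that $g$ is one, and
$g/2=M_{1,0}((g,0),(\frac12,\frac12))$ represents it in formal degree~$4$.
\end{proof}

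\section{denominators for mean forms}\label{sec:den}

\subsection{Positive orders}

We use two known facts. The polynomials
\begin{equation}\label{eq:amgm}
\frac1a\sum_{t=1}^aV_t^a-\prod_{t=1}^aV_t,
\qquad
\Bigl(\frac1a\sum_{t=1}^aV_t\Bigr)^a-\prod_{t=1}^aV_t
\end{equation}
lie in the semiring generated by the squares and the variables $V_t$
\cite[Lemma~2 and Theorem~4]{FH}. For even $a$ the first is SOS, by a theorem of
Hurwitz~\cite{Hur}. The next lemma is a small variation on results of Frenkel
and Horv\'ath~\cite{FH}, and it uses their cyclic products.

\begin{lemma}\label{lem:positive}
A certified form $M_{q,p}(Y,w)$ with $p\ge1$ lies in $\Sigma$.
\end{lemma}

\begin{proof}
Write $q=ga$ and $p=gb$ with $g=\gcd(q,p)$. Let $U_1,\dots,U_a$ be independent
random polynomials, each equal to $Y_j^g$ with probability $w_j$. Put
$V_t=U_{t+1}\cdots U_{t+b}$, with indices modulo $a$. Then
\[
M_{q,p}(Y,w)=(\E U_1^a)^b-(\E U_1^b)^a
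=\E\Bigl[\frac1a\sum_tV_t^a-\prod_tV_t\Bigr].
\]
If $a$ is even, use Hurwitz's theorem. Otherwise $g$ is even or all $Y_j$ lie
in $\Sigma$. Then all $V_t$ lie in $\Sigma$, and \eqref{eq:amgm} applies.
\end{proof}

\subsection{Reduction to rational weights}

A certified form $M_{q,0}(Y,w)$ is a form $M_{1,0}$ of the same formal degree
in the arguments $Y_j^q\in\Sigma$. It remains to treat these.

\begin{lemma}\label{lem:weights}
Let $F=M_{1,0}(Y,w)$, where $Y_1,\dots,Y_k\in\Sigma$ are nonzero and have degree
at most $d$. Put $k'=\min(k,d+1)$. Then $F$ is a convex combination of forms
$M_{1,0}$ in at most $k'$ of the $Y_j$, each with rational weights of common
denominator at most $(d+1)^{k'}$.
\end{lemma}

\begin{proof}
Let $F=\sum_jw_jY_j-G$, and let $h_1,\dots,h_s$ be the pairwise non-associate
irreducible factors of $GY_1\cdots Y_k$. Write $Y_j=c_jh^{\alpha(j)}$ and
$G=c_0h^\beta$. The differentials $dh_i/h_i$ are linearly independent over
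$\reals$, as one sees by clearing denominators and reducing modulo $h_i$.
Logarithmic differentiation of $|G|=\prod_jY_j^{w_j}$ therefore gives
$\beta=\sum_jw_j\alpha(j)$, and then $|c_0|=\prod_j|c_j|^{w_j}$. In particular
every $h_i$ divides $G$, and $s\le\deg G\le d$.

Write $w=\sum_\mu\pi_\mu\mu$ as a convex combination of vertices of the polytope
\[
\Bigl\{\mu\in\reals_{\ge0}^k\Bigm|\sum_j\mu_j(1,\alpha(j))=(1,\beta)\Bigr\}.
\]
At a vertex, the vectors $(1,\alpha(j))$ with $\mu_j>0$ are linearly
independent, so there are at most $k'$ of them. Each has length at most $d+1$.
By Cramer's rule and Hadamard's inequality, $\mu$ has a common denominator at
most $(d+1)^{k'}$.

Put $c_\mu=\prod_j|c_j|^{\mu_j}$. Both polynomials
$\sum_j\mu_jY_j\pm c_\mu h^\beta$ are forms of the required kind. Their
$\pi$-averages are $\sum_jw_jY_j\pm\bar ch^\beta$, where
$\bar c=\sum_\mu\pi_\mu c_\mu\ge\prod_\mu c_\mu^{\pi_\mu}=|c_0|$. So $F$ lies
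on the segment between these two averages.
\end{proof}

\subsection{The geometric mean}

We double the weights repeatedly modulo $1$. Chains of midpoints of this type
underlie Reznick's mediated sets~\cite{Rez89} and the second-order cone
descriptions of circuits~\cite{WM}. Our chain can be exponentially long, so all
of its steps must share one denominator. The next lemma provides it. Put
$B_\theta(u)=1+\theta(u-1)$.

\begin{lemma}\label{lem:nu}
Let $N\ge2$ and $\Theta=\{0,\frac1N,\dots,\frac{N-1}N\}$. There are a product
$Q$ of $J=O(\log N)$ polynomials $B_a$ with $0<a<1$, and polynomials $P_\theta$
$(\theta\in\Theta)$ of degree at most $J$, such that $\nu_\theta=P_\theta/Q$
satisfies, for all $u>0$,
\begin{equation}\label{eq:nu}
B_\theta\nu_\theta\ge1,\qquad
u^b\nu_\theta^2\le\nu_{2\theta-b}\quad\text{where }b=\lfloor2\theta\rfloor.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_i=\frac12(\frac23)^i$, and let $i_0$ be least with $a_{i_0}<1/N$. Call
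$a_i$ and $1-a_i$, for $0\le i\le i_0$, the nodes. Let $Q$ be the product of
the $B_a$ over all nodes $a$. Put $\nu_0=1$, which satisfies \eqref{eq:nu}. For
$\theta\ne0$ choose consecutive nodes $a\le\theta\le a'$ and put
\[
\nu_\theta=\frac{B_{a+a'-\theta}}{B_aB_{a'}},
\qquad\text{so that}\qquad
B_\theta\nu_\theta=1+\frac{(\theta-a)(a'-\theta)(u-1)^2}{B_aB_{a'}}.
\]
At a node both choices give $1/B_\theta$. This proves the first inequality. For
the second it now suffices to show $u^b\nu_\theta^2B_{2\theta-b}\le1$.

Let $0<\theta\le\frac12$, and put $s=\theta(u-1)/B_\theta\in(-1,1)$. We can
take $a=(1-\alpha)\theta$ and $a'=(1+\alpha')\theta$ with
$0\le\alpha,\alpha'\le\frac12$. Then
\[
B_\theta\nu_\theta=1+\frac{\alpha\alpha's^2}{(1-\alpha s)(1+\alpha's)}
\le1+\frac{s^2}2,
\]
because one factor in the denominator is at least $1$ and the other is at least
$\frac12$. Since $B_{2\theta}=B_\theta^2(1-s^2)$, we get
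\begin{equation}\label{eq:half}
\nu_\theta^2B_{2\theta}\le(1+s^2/2)^2(1-s^2)\le1.
\end{equation}
This covers $b=0$. Finally, $B_{1-\theta}(u)=uB_\theta(1/u)$ and
$\nu_{1-\theta}(u)=u^{-1}\nu_\theta(1/u)$. So \eqref{eq:half} at $1/u$ reads
$u\,\nu_{1-\theta}^2B_{1-2\theta}\le1$, which covers $b=1$.
\end{proof}

\begin{prop}\label{prop:geometric}
Let $F=M_{1,0}(Y,w)$, where $k\ge2$, the $Y_1,\dots,Y_k\in\Sigma$ are nonzero
of degree at most $d$, and the weights have common denominator $N$. Then $F$
has a denominator of degree $O(dk\log N)$.
\end{prop}

\begin{proof}
Write $F=A-G$ with $A=\sum_jw_jY_j$, and put $u_j=Y_j/A$. In the notation of
Lemma~\ref{lem:nu}, let
\[
W=A^k\prod_jA^JQ(u_j),\qquad e=4J+2.
\]
Then $W$ is a nonzero polynomial of degree at most $(J+1)kd$, divisible by
$A^k$, and $W^4=A^{2k}A^{ek}\prod_jQ(u_j)^4$. We show that $AW^4$ is a
denominator of $F$.

\smallskip
\noindent\textit{Step 1: comparing products.}
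Let $U_j,V_j$ be univariate polynomials of degree at most $e$ with
$0\le U_j\le V_j$ on $(0,\infty)$. Then
\begin{equation}\label{eq:compare}
A^{ek}\Bigl(\prod_jV_j(u_j)-\prod_jU_j(u_j)\Bigr)\in\Sigma.
\end{equation}
Indeed, a polynomial $U\ge0$ on $(0,\infty)$ of degree at most $e$ equals
$s_0+us_1$, where $s_0,s_1$ are SOS of degrees at most $e$ and $e-2$. Hence
\[
A^eU(u_j)=A^es_0(u_j)+AY_j\cdot A^{e-2}s_1(u_j)\in\Sigma.
\]
Apply this to $U_j$, $V_j$ and $V_j-U_j$, and telescope the difference of the
products.

\smallskip
\noindent\textit{Step 2: the chain.}
Let $\theta(j,t)$ be the fractional part of $2^tw_j$, and let
$b(j,t)=\lfloor2\theta(j,t)\rfloor$. Define rational functions
\[
z_0=\frac GA,\qquad
z_{t+1}=z_t^2\prod_ju_j^{-b(j,t)},\qquad
\zeta_t=z_t\prod_j\nu_{\theta(j,t)}(u_j).
\]
By induction, $|z_t|=\prod_ju_j^{\theta(j,t)}$ wherever all $Y_j$ are positive.
Thus $(A^kz_t)^{2N}$ is a polynomial. As $\reals[X]$ is integrally closed,
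$A^kz_t$ is a polynomial, and so is $W\zeta_t$. Moreover $\zeta_t^2$ depends
only on $(\theta(j,t))_j\in\Theta^k$, so it is eventually periodic in $t$.

We have
\[
W^4(\zeta_{t+1}^2-\zeta_t^4)=(A^kz_{t+1})^2A^{ek}
\Bigl(\prod_jV_j(u_j)-\prod_jU_j(u_j)\Bigr)
\]
with $V_j=Q^2P_{\theta(j,t+1)}^2$ and $U_j=u^{2b(j,t)}P_{\theta(j,t)}^4$. This
lies in $\Sigma$ by \eqref{eq:nu} and \eqref{eq:compare}. The polynomials
$\delta_t=W^4(1-\zeta_t^2)$ therefore satisfy
\[
2\delta_t-\delta_{t+1}
=(W^2-W^2\zeta_t^2)^2+W^4(\zeta_{t+1}^2-\zeta_t^4)\in\Sigma.
\]
Summing gives $2^i\delta_t-\delta_{t+i}\in\Sigma$ for all $t,i\ge0$. Choose $t$
and $i\ge1$ with $\delta_{t+i}=\delta_t$. Then $\delta_t\in\Sigma$. Since
$2^t\delta_0-\delta_t\in\Sigma$, also $\delta_0\in\Sigma$.

\smallskip
\noindent\textit{Step 3: from $\zeta_0$ to $z_0$.}
Put $B=\prod_jB_{w_j}(u_j)$. The $k$ polynomials
$AB_{w_j}(u_j)=(1-w_j)A+w_jY_j$ lie in $\Sigma$ and have arithmetic mean $A$. By
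\eqref{eq:amgm}, $A^k(1-B)\in\Sigma$. Also $A^k(1+B)\in\Sigma$, and so
\[
W^4\zeta_0^2(1-B^2)=(W\zeta_0)^2(W/A^k)^2A^{2k}(1-B^2)\in\Sigma.
\]
Next, apply \eqref{eq:compare} with $V_j=Q^2P_{w_j}^2B_{w_j}^2$ and $U_j=Q^4$,
and multiply by $(A^kz_0)^2$. This gives $W^4(\zeta_0^2B^2-z_0^2)\in\Sigma$.
Adding these two elements of $\Sigma$ to $\delta_0$, we obtain
$W^4(1-z_0^2)\in\Sigma$. Finally
\[
2AW^4F=W^4(A-G)^2+A^2W^4(1-z_0^2)\in\Sigma.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:den}
Let $r\ge1$. Every element of $T_r$ is a sum of polynomials of degree at most
$2r$, each having a denominator of degree $O(r^3\log(2r))$. If the element is
built from forms with at most $k$ arguments, degree $O(k^2r\log(2r))$ suffices.
\end{thm}

\begin{proof}
Consider a certified form of formal degree $d$ with at most $k$ arguments. It
lies in $\Sigma$ if $p\ge1$, by Lemma~\ref{lem:positive}. It also lies in
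$\Sigma$ if $d=0$, or if $p=0$ and it has only one argument or a zero argument.
In the remaining cases apply Lemma~\ref{lem:weights} and
Proposition~\ref{prop:geometric}. In all cases the form is a convex combination
of polynomials of degree at most $d$ with denominators of degree
$O(\min(k,d+1)^2\,d\log(d+1))$. Now expand each product of forms. Denominators
multiply, and the formal degrees add up to at most $2r$.
\end{proof}

\begin{rem}\label{rem:semiring}
This section uses only that $\Sigma$ consists of nonnegative polynomials,
contains the squares, and is closed under sums and products. Its results hold
for any such set in place of $\Sigma$, used both for the arguments and in the
definition of a denominator.
\end{rem}

\section{a first moment principle on the hypercube}\label{sec:first}

\subsection{The Grigoriev--Laurent functional}

Let $n$ be odd, and write $X_S=\prod_{i\in S}X_i$. Let $L_n$ be the linear
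functional on $\reals[X]$ that vanishes on $I_n$ and has $L_n(X_S)=a_{|S|}$,
where
\[
a_{2j+1}=0,\qquad a_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{n-2i+1}.
\]
Then $L_n(1)=1$. The relation $ja_{j-1}+(n-j)a_{j+1}=0$ gives
\begin{equation}\label{eq:kills}
L_n(\ell_np)=0\qquad\text{whenever }\deg p<n.
\end{equation}

\begin{thm}[{\cite{Gri}, \cite[Theorem~6]{Lau}; see \cite[Theorem~1.4]{KuM}}]
\label{thm:GL}
$L_n$ is nonnegative on sums of squares of degree at most $n-1$.
\end{thm}

We compare $L_n$ with the uniform distribution on
$\Omega=\{x\in\{\pm1\}^n\mid\ell_n(x)=1\}$, and write
$\|H\|=\E_{x\in\Omega}|H(x)|$. Let $\partial_i$ be the partial derivative in
$X_i$, and put $\partial_S=\prod_{i\in S}\partial_i$ and
$\partial=\sum_i\partial_i$. A multilinear polynomial $H$ is \emph{harmonic} if
$\partial H=0$. Its partial derivatives are then harmonic too. The next lemma
is standard; compare \cite[Theorem~3.2]{BGP} and~\cite{FM}.

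\begin{lemma}\label{lem:harmonic}
Let $\deg F\le D$ with $1\le D\le n$. Then $F\equiv H+\ell_np$ modulo $I_n$,
where $H$ is harmonic, $\deg H\le D$ and $\deg p<D$. Moreover
$L_n(F)=\E_{x\in\Omega}H(x)$.
\end{lemma}

\begin{proof}
Declare the monomials $X_S$ orthonormal. The adjoint of $\partial$ is
$\partial^*X_S=\sum_{i\notin S}X_{S\cup\{i\}}$, and
$\ell_np\equiv\partial^*p+\partial p$ for multilinear $p$. A homogeneous
multilinear polynomial of degree $d\ge1$ equals $H_d+\partial^*p$, with $H_d$
harmonic and homogeneous of degree $d$, and $p$ homogeneous of degree $d-1$. So
it is congruent to $H_d+\ell_np$ plus terms of lower degree. Induction gives
the decomposition.

Evaluating $\partial H_d=0$ at $(1,\dots,1)$ shows that the coefficients of
$H_d$ sum to zero. Both $L_n(X_S)$ and $\E_\Omega X_S$ depend only on $|S|$, so
both functionals send $H$ to its constant term. Now use \eqref{eq:kills}.
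\end{proof}

\subsection{Derivatives in $L^1$}

The hypothesis $L_n(F)<0$ controls the negative part of $H$ in $L^1$. Passing
to $L^2$ would cost a factor exponential in the degree, so we estimate
derivatives in $L^1$ directly. The use of Markov's inequality for such
estimates on the full cube is known; see \cite{FHKL,EI}.

\begin{lemma}\label{lem:cube}
Let $g$ be multilinear of degree at most $D$, and let $z$ be uniform on
$\{\pm1\}^t$. Then $\sum_a\E|\partial_ag(z)|\le2D^2\sqrt{2t}\;\E|g(z)|$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be an independent copy of $z$, and put
$\psi(s)=g((1-s)z+s\varepsilon)$. For $0\le s\le1$, multilinearity shows that
$\psi(s)$ is the average of $g$ over the points obtained by replacing each
$z_a$ with $\varepsilon_a$ independently with probability $s$. Hence
$\E|\psi(s)|\le\E|g|$. Markov's inequality on $[0,1]$, applied to the
polynomial $s\mapsto\E[\psi(s)\operatorname{sgn}\psi'(0)]$, gives
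\[
\E\Bigl|\sum_a(\varepsilon_a-z_a)\partial_ag(z)\Bigr|\le2D^2\,\E|g|.
\]
The same holds with $-\varepsilon$ in place of $\varepsilon$. Subtracting, we
get $\E|\sum_a\varepsilon_a\partial_ag(z)|\le2D^2\E|g|$. Conclude with
Khintchine's inequality~\cite{Sza}, which gives
$\E|\sum_a\varepsilon_ac_a|\ge(\frac12\sum_ac_a^2)^{1/2}
\ge(2t)^{-1/2}\sum_a|c_a|$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $D\ge1$, let $n$ be odd with $\sqrt n\ge400D^2$, and put $K=18D^2\sqrt n$.
Every harmonic $H$ of degree at most $D$ satisfies
\[
\sum_{|S|=j}\|\partial_SH\|\le\frac{K^j}{j!}\|H\|\qquad(j\ge1).
\]
\end{lemma}

\begin{proof}
The general case follows by iterating the case $j=1$. We prove that case by
induction on $\deg H$, with $D$ fixed. Constants are trivial. Put $n=2t+1$ and
$\Lambda=\sum_i\|\partial_iH\|$.

Fix $x\in\Omega$ and put $c_i=\partial_iH(x)$. Let $\Delta(x)$ be the mean of
$|c_i-c_j|$ over the $t(t+1)$ pairs with $x_i=1$ and $x_j=-1$. Let $\mu_\pm$ be
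the mean of $c_i$ over the positions with $x_i=\pm1$. Since $\sum_ic_i=0$, we
have $\mu_+\mu_-\le0$, so $|\mu_\pm|\le|\mu_+-\mu_-|\le\Delta(x)$. The mean of
$|c_i-\mu_\mp|$ over the positions with $x_i=\pm1$ is also at most $\Delta(x)$.
Hence $\sum_i|c_i|\le2n\Delta(x)$, and $\Lambda\le2n\,\E\Delta$.

Let $x^{ij}$ be $x$ with coordinates $i$ and $j$ exchanged. For $x_i=1$ and
$x_j=-1$, multilinearity gives
\begin{equation}\label{eq:swap}
c_i-c_j=\tfrac12\bigl(H(x)-H(x^{ij})\bigr)-2\,\partial_i\partial_jH(x).
\end{equation}
We bound the mean absolute value of each term on the right.

Choose a uniform ordering $i_0,i_1,j_1,\dots,i_t,j_t$ of the coordinates and a
uniform $z\in\{\pm1\}^t$. Put $x_{i_0}=1$, $x_{i_a}=z_a$ and $x_{j_a}=-z_a$.
Then $x$ is uniform on $\Omega$. Given $x$, each $\{i_a,j_a\}$ is a uniform pair
of positions with opposite signs. For a fixed ordering, $H(x)$ agrees with a
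multilinear $g(z)$ of degree at most $D$, and
$|\partial_ag(z)|=\frac12|H(x)-H(x^{i_aj_a})|$. By Lemma~\ref{lem:cube}, the
first term of \eqref{eq:swap} contributes at most $2D^2\sqrt n\,\|H\|/t$ to
$\E\Delta$.

By the induction hypothesis, applied to each $\partial_iH$, the second term
contributes at most
\[
\frac1{t(t+1)}\sum_i\sum_j\|\partial_j\partial_iH\|\le\frac{K\Lambda}{t(t+1)}.
\]
Since $n\ge9$, we have $4n/t\le9$ and $2n/(t(t+1))\le9/n$. Therefore
\[
\Lambda\le9D^2\sqrt n\,\|H\|+\frac{9K}n\Lambda
\le\frac K2\|H\|+\frac12\Lambda.\qedhere
\]
\end{proof}

\subsection{From a negative mean to a negative restriction}

Let $m$ be odd. A \emph{balanced restriction} $\omega$ to $m$ variables assigns
values $\pm1$ with sum zero to $n-m$ of the variables. We write $F^\omega$ for
the resulting polynomial and renumber its variables $X_1,\dots,X_m$. Thus
$\ell_n^\omega=\ell_m$, and $\omega$ maps $I_n$ into $I_m$.

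\begin{thm}[First moment principle]\label{thm:first}
Let $D\ge1$, and let $m,n$ be odd positive integers with $\sqrt n\ge400mD^2$.
Suppose that $\deg F\le D$ and $L_n(F)<0$. Then some balanced restriction
$\omega$ to $m$ variables satisfies
\begin{equation}\label{eq:negative}
-F^\omega\equiv\gamma+s+\ell_mp\pmod{I_m},
\end{equation}
where $\gamma>0$ is a constant, $s$ is SOS of degree at most $2D$, and
$\deg p<D$.
\end{thm}

\begin{proof}
Take $H$ from Lemma~\ref{lem:harmonic}, so that $\E_\Omega H<0$. Choose
$x\in\Omega$ uniformly. Then choose uniformly a set $Z$ consisting of $(m+1)/2$
positions with $x_i=1$ and $(m-1)/2$ positions with $x_i=-1$. Given $x$, a set
$S$ lies in $Z$ with probability at most
$(\frac{m+1}{n+1})^{|S|}\le(2m/n)^{|S|}$. Put
\[
\mathcal E(x,Z)=\sum_{\emptyset\ne S\subseteq Z}2^{|S|}|\partial_SH(x)|.
\]
Since $4mK/n\le0.18$, Lemma~\ref{lem:slice} gives
$\E\,\mathcal E\le(e^{4mK/n}-1)\|H\|\le\frac12\|H\|$. On the other hand,
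\[
\E\min(H,0)=\tfrac12(\E H-\|H\|)<-\tfrac12\|H\|.
\]
So $\min(H(x),0)+\mathcal E(x,Z)<0$ for some pair $(x,Z)$. For this pair,
$\gamma=-H(x)-\mathcal E(x,Z)$ is positive.

Let $\omega$ set $X_i=x_i$ for $i\notin Z$. This restriction is balanced. Put
$e_S=\prod_{i\in S}(1-x_iX_i)/2$, which is idempotent modulo the ideal of the
cube. Since $X_i-x_i=-2x_ie_{\{i\}}$, Taylor expansion at $x$ gives
\[
H^\omega=H(x)+\sum_{\emptyset\ne S\subseteq Z}c_Se_S,
\qquad|c_S|=2^{|S|}|\partial_SH(x)|.
\]
Consequently
\[
-H^\omega-\gamma=\sum_S(|c_S|-c_Se_S)
\equiv\sum_S\bigl(|c_S|(1-e_S)^2+(|c_S|-c_S)e_S^2\bigr).
\]
Take $s$ to be the last sum. Restricting the congruence of
Lemma~\ref{lem:harmonic} now gives \eqref{eq:negative}.
\end{proof}

The restriction could annihilate a given denominator. We avoid this by a small
translation, as in the proof of \cite[Theorem~4.1]{BGP}.

\begin{thm}\label{thm:functional}
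Let $D\ge1$, and let $F$ have degree at most $D$ and a denominator of degree at
most $R$. If $n$ is odd and $\sqrt n\ge400(R+2D+1)D^2$, then $L_n(F)\ge0$.
\end{thm}

\begin{proof}
Let $\sigma$ be the denominator, and put $m=\deg\sigma+2D+1$, an odd number.
Suppose that $L_n(F)<0$.

For each balanced restriction $\omega$ to $m$ variables, the function
$\eta\mapsto L_m(\sigma(X+\eta)^\omega)$ is a polynomial on $\reals^n$. It has
the same leading form as $\sigma$, so it is nonzero. Choose $\eta$ outside the
zero sets of these finitely many polynomials, and so small that
$L_n(F(X+\eta))<0$. After translating $F$ and $\sigma$ by $\eta$, we may assume
that $L_m(\sigma^\omega)\ne0$ for every $\omega$.

Take $\omega$ from Theorem~\ref{thm:first}. Multiply \eqref{eq:negative} by
$\sigma^\omega$ and apply $L_m$. By \eqref{eq:kills},
\begin{equation}\label{eq:contra}
L_m\bigl((\sigma F)^\omega\bigr)+\gamma L_m(\sigma^\omega)
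+L_m(\sigma^\omega s)=0.
\end{equation}
The three polynomials here are SOS of degree at most $m-1$. By
Theorem~\ref{thm:GL} all three terms are nonnegative. The middle term is
nonzero, which is a contradiction.
\end{proof}

\begin{crl}\label{crl:quartic}
For odd $n\ge3$, the quartic
\[
\Psi_n=\ell_n^2+n\sum_i(X_i^2-1)^2-\tfrac12
\]
is nonnegative on $\reals^n$. In every representation of $\Psi_n$ as a sum of
nonnegative polynomials, some summand has no denominator of degree at most
$\sqrt n/6400-9$.
\end{crl}

\begin{proof}
Given $x\in\reals^n$, let $y$ be a nearest point of $\{\pm1\}^n$. Then
$|x_i-y_i|\le|x_i^2-1|$ and
$1\le\ell_n(y)^2\le2\ell_n(x)^2+2n|x-y|^2$, so $\Psi_n(x)\ge0$. Nonnegative
summands of $\Psi_n$ have degree at most $4$. Since $L_n(\Psi_n)=-\frac12$, the
functional $L_n$ is negative on one of them. Apply
Theorem~\ref{thm:functional} with $D=4$.
\end{proof}

\section{application to polynomial optimization}\label{sec:optim}

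\subsection{The lower bound}

\begin{thm}\label{thm:main}
There is a constant $C$ such that, for $r\ge1$ and odd
$n\ge Cr^{10}\log^2(2r)$, the functional $L_n$ is nonnegative on $T_r$.
Consequently $f=\ell_n^2$ satisfies
\[
f_r^{\mathrm{mean}}=0<1=f^*.
\]
If only certified forms with at most $k$ arguments are used, where $k\ge2$, the
same conclusions hold for odd $n\ge Ck^4r^6\log^2(2r)$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:functional}, with $D=2r$, to each summand given by
Theorem~\ref{thm:den}. This shows that $L_n\ge0$ on the cone in question. If
$\ell_n^2-\lambda\in T_r+I_n$, then \eqref{eq:kills} gives
$-\lambda=L_n(\ell_n^2-\lambda)\ge0$. The value $\lambda=0$ is feasible because
$\ell_n^2\in T_1$. Finally $f^*=1$, since $n$ is odd.
\end{proof}

\begin{rem}
The cut of $K_n$ defined by $x\in\{\pm1\}^n$ has $(n^2-\ell_n(x)^2)/4$ edges.
So up to order $c\,n^{1/10}(\log n)^{-1/5}$ the hierarchy returns $n^2/4$, the
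value of the basic semidefinite relaxation. It is exact at order $(n+1)/2$,
because the SOS hierarchy is~\cite{FSP}. The least exact order is therefore
$n^{\Theta(1)}$.
\end{rem}

\subsection{Larger families of certificates}

Let $\mathcal F$ be a finite set of globally nonnegative polynomials, such as
the forms of Motzkin, Robinson and Choi--Lam. Define $T_r(\mathcal F)$ like
$T_r$, with the additional factors $P(h_1,\dots,h_a)$ for $P\in\mathcal F$ and
$h_i\in\reals[X]$. Such a factor has formal degree $\deg P\cdot\max_i\deg h_i$.

\begin{thm}\label{thm:list}
There is a constant $C_{\mathcal F}$ such that $L_n\ge0$ on $T_r(\mathcal F)$
for $r\ge1$ and odd $n\ge C_{\mathcal F}\,r^{10}\log^2(2r)$. The corresponding
relaxation then gives the bound $0$ for $\ell_n^2$.
\end{thm}

\begin{proof}
By Artin's solution of Hilbert's seventeenth problem, each $P\in\mathcal F$ has
a denominator $\sigma_P$; take $\sigma_P=1$ if $P$ is constant. For
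$\eta\in\reals^a$ with $\sigma_P(h(0)+\eta)\ne0$, the polynomial
$\sigma_P(h+\eta)$ is a denominator of $P(h+\eta)$. Its degree is at most
$\deg\sigma_P$ times the formal degree of the factor. Perturb every new factor
of a product in this way. The proof of Theorem~\ref{thm:den} applies to the
perturbed product, with a constant depending on $\mathcal F$. So $L_n$ is
nonnegative on it, by Theorem~\ref{thm:functional}. Let the perturbations tend
to zero.
\end{proof}

One may also use mean certificates as the arguments of further means. Put
$T_r^{[1]}=T_r$. Define $T_r^{[h+1]}$ like $T_r$, but admit in addition every
mean form whose arguments lie in some $T_e^{[h]}$. Such a form has formal
degree $2ce$, with $c$ as in Definition~\ref{dfn:mean}.

\begin{thm}\label{thm:nested}
For each $h$ there is $\kappa_h\ge1$ such that $L_n\ge0$ on $T_r^{[h]}$ for
$r\ge1$ and odd $n\ge(2r)^{\kappa_h}$.
\end{thm}

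\begin{proof}
We use induction on $h$, starting from Theorem~\ref{thm:main}. The cone
$T_a^{[h]}$ consists of nonnegative polynomials of degree at most $2a$ and
contains all SOS of that degree. These cones are stable under translations and
restrictions, and $T_a^{[h]}T_b^{[h]}\subseteq T_{a+b}^{[h]}$.

Let $\Sigma'$ be the semiring generated by the squares and $T_r^{[h]}$. By
Theorem~\ref{thm:den} and Remark~\ref{rem:semiring}, an element of
$T_r^{[h+1]}$ is a sum of polynomials $F$ of degree at most $2r$, each with a
nonzero $\sigma$ of degree $O(r^4)$ such that $\sigma,\sigma F\in\Sigma'$. An
element of $\Sigma'$ is a sum of terms, each a square times a product of
nonconstant elements of $T_r^{[h]}$. The terms are nonnegative, so none has
larger degree than the sum. Hence $\sigma,\sigma F\in T_{r'}^{[h]}$ with
$r'=O(r^5)$.

Repeat the proof of Theorem~\ref{thm:functional}, with $D=2r$ and with $m$ the
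least odd integer above $(2r'+4r)^{\kappa_h}$. The three polynomials in
\eqref{eq:contra} lie in $T_{r'+2r}^{[h]}$, so the induction hypothesis can
replace Theorem~\ref{thm:GL}. We obtain $L_n(F)\ge0$ once
$\sqrt n\ge400m(2r)^2$. This threshold is polynomial in $r$.
\end{proof}

\subsection{Open problems}

\begin{enumerate}
\item \textit{The exponent.} Does the hierarchy of certified mean forms need
order $\Omega(n)$ for $\ell_n^2$?
\item \textit{Larger gaps.} The relative gap for the maximum cut of $K_n$ is of
order $n^{-2}$. Does the hierarchy have a constant-factor gap at polynomial
order for random parity constraints?
\end{enumerate}

\end{document}
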